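# Chaos and Non-Estimability of Margin-Constrained Minimum-Risk Portfolios: A Gaussian Case With Random Eigenvectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the portfolio of least variance under the margin constraint $\sum_i|w_i|=1$, with no return target, for $N$ assets observed $T$ times. The returns are Gaussian and doubly correlated. Their cross-covariance matrix has uniformly random eigenvectors and a regular spectrum, which in particular is bounded above and below and has no isolated eigenvalues. We prove that for $T=o(N\log N)$ every estimator is asymptotically orthogonal to the optimal portfolio, whatever the temporal correlations. The same holds for every portfolio rule that treats all assets, and long and short positions, alike, and for this class the order $N\log N$ is sharp. For $T$ proportional to $N$ and larger than it, and for regular temporal spectra, we prove the chaos and the exponential number of local optima predicted by Galluccio, Bouchaud and Potters. For $T=O(N)$ and a non-degenerate spectrum, non-estimability survives the addition of market and sector factors of any strength, with loadings constant on finitely many large sectors.

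## I. Introduction

### A. Margin-Constrained Portfolios From Gaussian Random Matrix Theory

#### 1. Measurement Noise and Portfolio Optimization

An optimal portfolio of $N$ assets is computed from a covariance matrix, and that matrix has to be estimated from $T$ past returns. Under the linear budget constraint $\sum_iw_i=1$ the consequences are well understood. The weights depend smoothly on a well-conditioned matrix, so they are recovered once $T\gg N$. For $T$ comparable to $N$, random matrix theory measures the damage [2, 3] and repairs part of it [4, 5].

On a futures market a deposit is due for every position, long or short. For a covariance matrix $\mathbf m$, true or estimated, the problem becomes
$$\text{minimize } w^{\mathrm T}\mathbf m w\quad\text{subject to}\quad\sum_i|w_i|=1.\tag{1}$$
Galluccio, Bouchaud and Potters [6] recognized a spin glass in this problem. They predicted exponentially many local optima and a chaotic dependence on the matrix. Burda, Jarosz, Jurkiewicz, Nowak, Papp and Zahed [1] recall this prediction at the start of their study of doubly correlated Wishart matrices, and then confine themselves to linear constraints. We take up the case that they set aside, in their model of the returns.

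#### 2. The Spin-Glass Picture

The arguments of [6], and of later work on constrained portfolios [7, 8], rest on methods of statistical physics and on simulations. We know of no proof of either prediction for (1), and of no bound on what a better estimator could achieve.

Rigorous results on chaos concern other models. Chatterjee [9] treated the Sherrington–Kirkpatrick model at positive temperature. Chen, Handschy and Lerman [10] and Eldan [11] treated ground states of $p$-spin models. These proofs use the fact that the energy is a Gaussian process. The couplings in (1) are instead the strongly dependent entries of $\mathbf m^{-1}$. For lattice and diluted spin glasses, Chatterjee [12] and Chen, Kim and Sen [13] combined sign symmetry with Hermite expansions, using the large distance between typical spins. In (1) all pairs of spins interact. Noise sensitivity of the top eigenvector of a Wigner matrix was proved in [14].

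#### 3. Chaos From Symmetry

Let $w_*(\mathbf C)$ solve (1) for the true covariance matrix, and let $q$ be the squared cosine of the angle between two portfolios. Suppose that $\mathbf C$ has uniformly random eigenvectors and a regular spectrum, as defined below. Our main result is that every estimator $\hat w$ obeys
$$\mathbb E\,q\big(w_*(\mathbf C),\hat w\big)\le\text{const}\,\sqrt{\frac{N+T}{N\log N}}.\tag{2}$$
Thus, for independent observations with $N\ll T\ll N\log N$, the covariance matrix is consistently estimated in operator norm, yet no estimator is correlated with the optimal portfolio.

The proof uses nothing about (1) except its invariance under permutations of the assets and changes of their signs. Flipping all the signs leaves a covariance matrix unchanged but reverses a portfolio. We show that this forces large multiplicities in the Hermite coefficients of any matrix function with these symmetries. A smooth function of this kind therefore cannot single out a direction.

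The combination of signs and Hermite expansions comes from [12, 13]. Bounding an eigenvalue through its multiplicity is the device of Sarnak and Xue and of Gowers [15]. Flattenings and graph matrices are used as in [16], and a Gram–Schmidt passage from rotations to Gaussian variables appears in [17]. The logarithm in (2) is analogous to the one in the theory of symmetric Boolean functions [18].

The plan of the paper is as follows.

- Subsec. I B defines the model and the class of portfolio rules.
- Section II develops the symmetry argument. It then proves (2) and the sharpness of $N\log N$ among symmetric rules (Theorem 1), the chaos of in-sample portfolios (Theorem 2), and the exponential number of nearly optimal local minima (Theorem 3).
- Section III treats market and sector factors (Theorem 4), and the two models of temporal structure studied in [1].
- Section IV lists what remains open.

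### B. Modeling Covariances and Portfolios

#### 1. Returns and Spectra

We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor. As in [1], the returns and their Pearson estimator are
$$\mathbf R=\sqrt{\mathbf C}\,\mathbf X\sqrt{\mathbf A},\qquad\mathbf c=\frac1T\mathbf R\mathbf R^{\mathrm T}.\tag{3}$$
Here $\mathbf X$ is an $N\times T$ matrix of independent standard Gaussians, and $\mathbf A$ is a deterministic positive-definite auto-covariance matrix. For the cross-covariance we take the prior that underlies eigenvalue cleaning [4],
$$\mathbf C=\mathbf O\,\mathrm{diag}(\lambda_1,\dots,\lambda_N)\,\mathbf O^{\mathrm T},\tag{4}$$
where $\mathbf O$ is Haar orthogonal and independent of $\mathbf X$.

Fix $K\ge1$ and $\gamma\in(1/2,1]$. An ordered spectrum of length $N$ is **regular** if it lies in $[1/K,K]$ and splits into consecutive bands, each with at least $N/K$ eigenvalues, within which
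$$|\lambda_i-\lambda_j|\le K\left(\frac{|i-j|+\sqrt N}{N}\right)^{\gamma}.\tag{5}$$
The spectrum of the unit matrix is regular. So are the quantiles of a density on finitely many compact intervals in $(0,\infty)$, if it is at least a constant times the square root of the distance to the edges. A spectrum is **non-degenerate** if its variance is at least $1/K$.

Throughout, $N$ is large. The positive constants $K'$ and $c$ may change from line to line. They depend only on $K$ and $\gamma$ unless stated otherwise.

#### 2. Portfolios and Spins

For positive-definite $\mathbf m$ and $s\in\{\pm1\}^N$, put
$$\mathbf P=\mathbf m^{-1},\qquad H(s)=s^{\mathrm T}\mathbf Ps,\qquad H_*=\max_sH(s),\qquad w_s=\frac{\mathbf Ps}{H(s)}.$$
Whenever $s\cdot w=1$,
$$w^{\mathrm T}\mathbf mw=\frac1{H(s)}+(w-w_s)^{\mathrm T}\mathbf m(w-w_s).\tag{6}$$
Call $s$ *stable* if $s_i(\mathbf Ps)_i>0$ for all $i$. Then $w_s$ has the signs $s$, and by (6) it is a strict local minimum of (1), with risk $1/H(s)$.

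Flipping a spin with $s_i(\mathbf Ps)_i\le0$ raises $H$ by at least $4P_{ii}$. So if $\|\mathbf m\|\le K$, repeated flips lead from any $s$ to a stable $s'$ with
$$H(s')\ge H(s)+\frac4K\,\#\{i:s_i\ne s_i'\}.\tag{7}$$
In particular, the maximizers of $H$ are stable. By (6), the global minima of (1) are exactly the corresponding $w_s$. We write $w_*(\mathbf m)$ for one of them, chosen uniformly.

#### 3. Symmetric Rules

A *rule* assigns to $\mathbf m$ a non-zero vector $w(\mathbf m)$, measurably. It may use auxiliary randomness, drawn afresh at each use. Put $\mathbf F(\mathbf m)=\mathbb E[ww^{\mathrm T}/|w|^2\mid\mathbf m]$, a positive semi-definite matrix of trace one. The rule is **symmetric** if
$$\mathbf F(\mathbf D\mathbf m\mathbf D^{\mathrm T})=\mathbf D\,\mathbf F(\mathbf m)\,\mathbf D^{\mathrm T}\quad\text{for every signed permutation matrix }\mathbf D.\tag{8}$$
Examples are $w_*$, the same optimum after shrinkage or thresholding of $\mathbf m$, a uniformly chosen local optimum, and a Gibbs sample at any temperature. The optimum under $\sum_iw_i=1$ is not symmetric. Portfolios are compared through
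$$q(w,w')=\frac{(w\cdot w')^2}{|w|^2|w'|^2}.$$

## II. Symmetry: An Approach to the Instability of Optimal Portfolios

### A. The Symmetry Argument

#### 1. The Basic Notions of Hermite Expansions

Let $z$ be a standard Gaussian vector in a Euclidean space $\mathcal H$. For $t\in\mathcal H^{\otimes d}$, let $I_d(t)=\sum t_{e_1\dots e_d}\,{:}z_{e_1}\cdots z_{e_d}{:}$ be the Wick polynomial. We use the following facts [19, Ch. 2].

- Every square-integrable $g$ is an orthogonal sum of terms $g_d=I_d(t)$ with $t$ symmetric. One has $\mathbb E\,g_d^2=d!\,|t|^2$ and $\mathbb E|\nabla g|^2=\sum_dd\,\mathbb E\,g_d^2$.
- For symmetric $t,t'$ one has $I_d(t)I_d(t')=\sum_pp!\binom dp^2I_{2d-2p}(t\otimes_pt')$, where $\otimes_p$ contracts $p$ pairs of indices.
- For polynomials of a fixed degree, every moment is controlled by the second, uniformly in the dimension.

A matrix $M_{ij}=I_d(t_{ij})$ has a coefficient tensor $t$ with indices $i,j,e_1,\dots,e_d$. A *flattening* of $t$ is a matrix whose rows are indexed by $i$ and some of the $e$'s, and whose columns are indexed by $j$ and the others.

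**Lemma 1.** *If all flattenings of $t$ have operator norm at most $\sigma$, then*
$$\mathbb E\,\mathrm{Tr}(\mathbf M\mathbf M^{\mathrm T})^2\le9^d\,d!^2\,\sigma^2|t|^2.\tag{9}$$

*Proof.* Symmetrizing in the $e$'s leaves $\mathbf M$ unchanged and increases neither $\sigma$ nor $|t|$. Let $t^{(p)}$ be the flattening with $p$ of the $e$'s among its columns. The tensor $\sum_jt_{ij}\otimes_pt_{kj}$ is the matrix $t^{(p)}t^{(p)\mathrm T}$, whose Euclidean norm is at most $\sigma|t|$. The product formula gives
$$\mathbb E|\mathbf M\mathbf M^{\mathrm T}|^2\le\sigma^2|t|^2\sum_pp!^2\binom dp^4(2d-2p)!=\sigma^2|t|^2d!^2\sum_p\binom dp^2\binom{2d-2p}{d-p}.$$
The last sum is at most $\big(\sum_p\binom dp2^{d-p}\big)^2=9^d$. ∎

#### 2. Smooth Symmetric Matrices Have No Large Eigenvalue

Let $z$ now be a Gaussian matrix whose $N$ rows are labeled by the assets. Its columns carry labels of their own, divided into blocks. Suppose that $N$ and all the block sizes are at least $n\ge2$.

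**Lemma 2.** *Let $\mathbf g(z)$ be an $N\times N$ matrix with $\mathbb E|\mathbf g|^2\le1$. Suppose that $\mathbf g(\mathbf Dz\mathbf D')=\mathbf D\mathbf g(z)\mathbf D^{\mathrm T}$ for all signed permutations $\mathbf D$ and all block-preserving signed permutations $\mathbf D'$. Then*
$$\mathbb E\|\mathbf g\|\le3n^{-1/8}+3\sqrt{\frac{\mathbb E|\nabla\mathbf g|^2}{\log n}}.\tag{10}$$

*Proof.* Put $d_0=\frac14\log_3n$, and let $\mathbf g_d=I_d(t)$ with $d\le d_0$. The group of pairs $(\mathbf D,\mathbf D')$ acts orthogonally on $z$ and leaves $t$ invariant. Hence the top eigenspace of $t^{(p)}t^{(p)\mathrm T}$, in $\mathbb R^N\otimes\mathcal H^{\otimes(d-p)}$, is invariant under this group.

The sign changes of the labels are commuting involutions, so this eigenspace contains a common eigenvector of all of them. Let $\mathcal I$ be the set of labels whose sign change reverses that vector. Every entry of $z$ carries two labels, so a basis vector of the tensor product carries $2(d-p)+1$ labels. For any basis vector in the support of the eigenvector, $\mathcal I$ consists of the labels that occur an odd number of times. Thus $\#\mathcal I$ is odd and at most $2d+1<n$.

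It follows that $\mathcal I$ meets the set of assets, or some block, in a non-empty proper subset. Permutations carry this subset to at least $n$ different subsets. The corresponding images of the eigenvector transform differently under sign changes, so they are orthogonal. The top eigenvalue therefore has multiplicity at least $n$, and
$$\|t^{(p)}\|^2\le|t|^2/n.$$
Since $d!\,|t|^2\le1$, Lemma 1 gives $\mathbb E\|\mathbf g_d\|\le3^{d/2}n^{-1/4}$. The sum of these bounds over $d\le d_0$ is at most $3n^{-1/8}$. The remaining degrees have total mean square at most $\mathbb E|\nabla\mathbf g|^2/d_0$. ∎

#### 3. From Eigenvectors to Gaussian Variables

We shall apply Lemma 2 to functions $\mathbf g(\mathbf O,\mathbf X)$. The argument $\mathbf X$ may be absent, in which case everything referring to it is omitted. When it is present, we assume that $N/K\le T\le KN$ and that $\mathbf A=\mathrm{diag}(\alpha_a)$ has a regular spectrum.

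Let $\partial_{ij}$ be the derivative along the rotation of columns $i,j$ of $\mathbf O$, and let $\partial'_{ab}$ be the same for columns $a,b$ of $\mathbf X$. Call a smooth $\mathbf g$ **$L$-smooth** if $|\mathbf g|\le1$, if it is unchanged when any column of $\mathbf O$ or $\mathbf X$ changes sign, and if
$$\mathbb E\left[\frac1N\sum_{i<j}\frac{|\partial_{ij}\mathbf g|^2}{(\lambda_i-\lambda_j)^2}+\frac1N\sum_{a<b}\frac{|\partial'_{ab}\mathbf g|^2}{(\alpha_a-\alpha_b)^2}+|\nabla_{\mathbf X}\mathbf g|^2\right]\le L,\tag{11}$$
with $0/0=0$.

Take an integer $n$ in $[\sqrt N,N/K]$, and also in $[\sqrt T,T/K]$ if $\mathbf X$ is present. Cut each band of each spectrum into consecutive blocks with sizes between $n$ and $2n$. By (5), the eigenvalues in a block differ by at most $K'(n/N)^\gamma$.

**Lemma 3.** *Let the spectra be regular and let $\mathbf g$ be $L$-smooth. After a suitable reordering of the blocks, realize $\mathbf O$ by Gram–Schmidt orthogonalization of an $N\times N$ Gaussian matrix $\mathbf Z$. Then there is a function $\tilde{\mathbf g}(\mathbf Z,\mathbf X)$ with $|\tilde{\mathbf g}|\le1$ and*
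$$\mathbb E|\mathbf g-\tilde{\mathbf g}|^2\le K'L(n/N)^{2\gamma-1},\qquad\mathbb E|\nabla\tilde{\mathbf g}|^2\le K'L.\tag{12}$$
*It is invariant under block-preserving signed permutations of the columns of $\mathbf Z$ and $\mathbf X$. It inherits every identity $\mathbf g(\mathbf D\mathbf O,\mathbf D\mathbf X)=\mathbf D\mathbf g(\mathbf O,\mathbf X)\mathbf D^{\mathrm T}$.*

*Proof.* **Averaging.** Let $\bar{\mathbf g}$ be the average of $\mathbf g$ over rotations of the columns within the blocks. By the sign invariance, $\bar{\mathbf g}$ is invariant under all block-orthogonal transformations of the columns. The operator $-\sum_{i<j}\partial_{ij}^2$ on $SO(k)$ has spectral gap $k-1$. The Poincaré inequality on the product of these groups, together with (11), gives
$$\mathbb E|\mathbf g-\bar{\mathbf g}|^2\le\frac{K'(n/N)^{2\gamma}NL}{n-1}.$$
Put $\tilde{\mathbf g}(\mathbf Z,\mathbf X)=\bar{\mathbf g}(\mathbf O(\mathbf Z),\mathbf X)$. Mixing the columns of $\mathbf Z$ within blocks changes $\mathbf O(\mathbf Z)$ only by a block-orthogonal factor on the right. Also $\mathbf O(\mathbf D\mathbf Z)=\mathbf D\mathbf O(\mathbf Z)$. This proves everything except the gradient bound.

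**Ordering.** Let the $\lambda$'s form $k\ge N/2n$ blocks. Choose $x_0\le\dots\le x_k$ in $[0,K]$ so that block $b$ lies in $[x_{b-1},x_b]$. Call an interval $J$ of block indices *bad* if $\sum_{b\in J}(x_b-x_{b-1})>3K\,\#J/k$. The union of the bad intervals is covered by a subfamily that covers each index at most twice. It therefore has at most $2k/3$ elements, and some index $b_0$ lies in no bad interval.

Reorder the blocks so that every final segment of the new order is an interval containing $b_0$ in the old one. Let $r_b$ be the number of columns after block $b$. If $i$ is in block $b$ and $j$ is in a later block, then
$$|\lambda_i-\lambda_j|\le12K\,r_b/N.\tag{13}$$

**The gradient.** Write $\mathbf Z=\mathbf O\mathbf S$, where $\mathbf S$ is upper triangular with positive diagonal and is independent of $\mathbf O$. The matrices $\mathbf O^{\mathrm T}d\mathbf O$ and $\mathbf O^{\mathrm T}d\mathbf Z\,\mathbf S^{-1}$ agree below the diagonal. For an entry $f$ of $\bar{\mathbf g}$, collect the derivatives $\partial_{ij}f$, $i<j$, at the positions $(j,i)$ of a strictly lower triangular matrix $\boldsymbol\Phi$. Then
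$$|\nabla_{\mathbf Z}f|^2=\mathrm{Tr}\,\boldsymbol\Phi\,\mathbf S^{-\mathrm T}\mathbf S^{-1}\boldsymbol\Phi^{\mathrm T}.$$
Derivatives within a block vanish, so only indices $i$ outside the last block occur.

The law of $\mathbf S$ is invariant under conjugation by sign matrices. Hence the relevant off-diagonal entries of $\mathbf S^{-\mathrm T}\mathbf S^{-1}$ have mean zero. The sum of its first $i$ diagonal entries is the trace of the inverse Gram matrix of the first $i$ columns of $\mathbf Z$, which has mean $i/(N-i-1)$. For $i$ in block $b$, therefore,
$$\mathbb E\,(\mathbf S^{-\mathrm T}\mathbf S^{-1})_{ii}=\frac{N-1}{(N-i)(N-i-1)}\le\frac{2N}{r_b^2}.$$

Block rotations act isometrically on the span of the directions $\partial_{ij}$ with $i$ in block $b$ and $j$ later. By Jensen's inequality, averaging does not increase the mean of $\sum|\partial_{ij}\mathbf g|^2$ over these pairs. Using (13),
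$$\mathbb E|\nabla_{\mathbf Z}\tilde{\mathbf g}|^2\le\sum_{b<k}\frac{2N}{r_b^2}\sum_{i\in b,\ j\text{ later}}\mathbb E|\partial_{ij}\mathbf g|^2\le288K^2L.$$
Jensen's inequality also gives $\mathbb E|\nabla_{\mathbf X}\tilde{\mathbf g}|^2\le L$. Finally, $\tilde{\mathbf g}$ is smooth wherever the columns of $\mathbf Z$ outside the last block are linearly independent. The exceptional set has codimension at least two, so these gradients are also its weak gradients. ∎

Suppose that $\mathbf g$ is $L$-smooth and obeys $\mathbf g(\mathbf D\mathbf O,\mathbf D\mathbf X)=\mathbf D\mathbf g(\mathbf O,\mathbf X)\mathbf D^{\mathrm T}$ for all signed permutations. Lemmas 2 and 3, with the smallest allowed $n$, then give
$$\mathbb E\|\mathbf g\|\le K'\sqrt{\frac{1+L}{\log N}}.\tag{14}$$

#### 4. Smoothness From Measurement Noise

Let $Y$ be drawn from a smooth Gaussian family with parameters $\vartheta_k$. Suppose that its Fisher information in the direction $\dot\vartheta$ is at most $\sum_kh_k\dot\vartheta_k^2$. If $|\mathbf F(Y)|\le1$, then $\mathbf g=\mathbb E_\vartheta\mathbf F(Y)$ is smooth and
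$$\sum_k|\partial_k\mathbf g|^2/h_k\le1.\tag{15}$$
Indeed, for each entry $f$ of $\mathbf F$, the Cramér–Rao inequality gives $(\sum_k\dot\vartheta_k\partial_k\mathbb Ef)^2\le\mathbb Ef^2\sum_kh_k\dot\vartheta_k^2$. Optimize over $\dot\vartheta$ and sum over the entries.

For mean $\mu$ and covariance $\boldsymbol\Sigma$, the Fisher information is
$$|\boldsymbol\Sigma^{-1/2}\dot\mu|^2+\tfrac12|\boldsymbol\Sigma^{-1/2}\dot{\boldsymbol\Sigma}\boldsymbol\Sigma^{-1/2}|^2.\tag{16}$$

### B. The True Optimal Portfolio

#### 1. Arbitrary Estimators and Arbitrary $\mathbf A$ (the Main Result)

An *estimator* is any non-zero vector computed from $\mathbf R$, possibly with randomization. It may use $\mathbf A$ and the spectrum of $\mathbf C$.

**Theorem 1.** *Let $\mathbf C$ be given by (4), with a regular spectrum.*

*(a) For every $T$, every $\mathbf A$, every symmetric rule $w$ and every estimator $\hat w$,*
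$$\mathbb E\,q\big(w(\mathbf C),\hat w\big)\le K'\sqrt{\frac{N+T}{N\log N}}.\tag{17}$$

*(b) Suppose also that the spectrum is non-degenerate, that $\mathbf A=\mathbf 1_T$, and that $T/(N\log N)\to\infty$. Then the symmetric rule "hold only the asset of least variance" satisfies $\liminf\mathbb E\,q(w(\mathbf C),w(\mathbf c))\ge1/4$.*

We add three comments.

- Taking $w=w_*$ gives (2). No cleaning of $\mathbf c$ and no amount of computation can circumvent it.
- The theorem concerns the composition of a portfolio. The true risk of $w_*(\mathbf c)$ is still nearly optimal whenever $\|\mathbf c-\mathbf C\|$ is small.
- Some condition on the spectrum is necessary. The eigenvector of a well-separated eigenvalue is a symmetric rule, and it can be estimated once $T\gg N$.

#### 2. A Derivation of (17)

Put $\hat{\mathbf F}(\mathbf R)=\mathbb E[\hat w\hat w^{\mathrm T}/|\hat w|^2\mid\mathbf R]$. The left side of (17) is $\mathbb E\,\mathrm{Tr}\,\mathbf F(\mathbf C)\hat{\mathbf F}(\mathbf R)$. The pair $(\mathbf D\mathbf C\mathbf D^{\mathrm T},\mathbf D\mathbf R)$ has the same law as $(\mathbf C,\mathbf R)$. By (8), we may therefore replace $\hat{\mathbf F}(\mathbf R)$ by the average of $\mathbf D^{\mathrm T}\hat{\mathbf F}(\mathbf D\mathbf R)\mathbf D$ over all signed permutations.

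After this replacement, $\mathbf g(\mathbf O)=\mathbb E[\hat{\mathbf F}(\mathbf R)\mid\mathbf O]$ obeys $\mathbf g(\mathbf D\mathbf O)=\mathbf D\mathbf g(\mathbf O)\mathbf D^{\mathrm T}$. It depends on $\mathbf O$ only through $\mathbf C$, so it ignores the signs of the columns.

Given $\mathbf O$, the returns have covariance $\mathbf C\otimes\mathbf A$. By (16), their Fisher information for the rotations $\partial_{ij}$ is
$$T\sum_{i<j}\frac{(\lambda_i-\lambda_j)^2}{\lambda_i\lambda_j}\dot\vartheta_{ij}^2,$$
whatever $\mathbf A$ is. By (15), $\mathbf g$ is $L$-smooth with $L=K^2T/N$. Since $\mathrm{Tr}\,\mathbf F\mathbf g\le\|\mathbf g\|$, the bound (14) gives (17). ∎

#### 3. A Derivation of Theorem 1(b)

Let $\bar\lambda$ and $v$ be the mean and the variance of the spectrum, and put $y_i=(\bar\lambda-C_{ii})\sqrt{N/2v}$. Construct two rows of $\mathbf O$ by orthogonalizing two Gaussian vectors. Outside an event of probability $O(N^{-3})$, the pair $(y_1,y_2)$ is within $O(N^{-1/2}\log N)$ of two independent copies of
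$$\frac1{\sqrt{2Nv}}\sum_k(\bar\lambda-\lambda_k)(z_k^2-1).$$
By Cramér's moderate deviation theorem for independent summands [20], the upper tail of this sum is asymptotic to the standard Gaussian tail, uniformly on $[0,3\sqrt{\log N}]$.

Choose $u$ at which the Gaussian tail equals $1/2N$, and let $W=\#\{i:y_i>u\}$. Then $\mathbb EW\to1/2$ and $\mathbb EW(W-1)\to1/4$. Hence
$$\mathbb P(W=1)\ge\mathbb EW(2-W)\to1/4.$$
The same asymptotics give, uniformly in $x\ge0$,
$$N\,\mathbb P(|y_1-u|\le x)\le K'\big(ux+o(1)\big)e^{ux}.\tag{18}$$
For $x>u$ this is trivial, since $e^{u^2}\ge N$.

Define $\hat y_i$ by using $c_{ii}$ in place of $C_{ii}$. The ratio $c_{11}/C_{11}$ has the law $\chi_T^2/T$ and is independent of $\mathbf C$. Thus $|\hat y_1-y_1|\le K'\sqrt{N/T}\,|\zeta|$, where $\zeta$ is independent of $y_1$ and has a bounded exponential moment. Since $u\sqrt{N/T}\to0$, averaging (18) over $\zeta$ shows that $y_1$ and $\hat y_1$ lie on opposite sides of $u$ with probability $o(1/N)$. So, with probability tending to one, the same indices exceed $u$ in both lists. If moreover $W=1$, the two matrices select the same asset. ∎

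### C. Chaos in the Doubly Correlated Wishart Ensemble

#### 1. Perturbed Returns and a Rolling Window

We now keep $\mathbf C$ fixed and alter the sample slightly.

**Theorem 2.** *Let $\mathbf C$ be given by (4), let $\mathbf C$ and $\mathbf A$ have regular spectra, and let $N/K\le T\le KN$. Let $w$ be a symmetric rule.*

*(a) Build $\mathbf c'$ as in (3) from $\rho\mathbf X+\sqrt{1-\rho^2}\,\mathbf X'$, where $\mathbf X'$ is an independent copy of $\mathbf X$ and $0\le\rho<1$. Then*
$$\mathbb E\,q\big(w(\mathbf c),w(\mathbf c')\big)\le\frac{K'}{\sqrt{(1-\rho)\log N}}.\tag{19}$$

*(b) Let the observations be independent in time, so that $\mathbf A=\mathbf 1_T$. Compute $\mathbf c'$ from a window of length $T$ shifted by $\ell$ steps, $1\le\ell\le T$. Then*
$$\mathbb E\,q\big(w(\mathbf c),w(\mathbf c')\big)\le K'\sqrt{\frac{T}{\ell\log N}}.\tag{20}$$

We again add some comments.

- The theorem covers $\mathbf C=\mathbf 1_N$. It covers $w=w_*$ whenever $T\ge N$, so that $\mathbf c$ is invertible.
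- Renewing a vanishing fraction $\ell/T\gg1/\log N$ of the observations makes the new optimum asymptotically orthogonal to the old one.
- Gibbs samples for the energy $\pm s^{\mathrm T}\mathbf cs$ are symmetric rules. So the theorem also gives disorder chaos for the Gaussian Hopfield model with proportionally many patterns, in zero field and at every temperature.
- A procedure that starts from yesterday's holdings is not a rule in our sense, and is not covered.

#### 2. A Derivation of (19)

By rotating the time axis, we may take $\mathbf A$ diagonal. The two return matrices can be realized as conditionally independent copies of
$$\mathbf Y=\sqrt{\mathbf C}\big(\sqrt\rho\,\mathbf X+\sqrt{1-\rho}\,\mathbf X''\big)\sqrt{\mathbf A}$$
given $(\mathbf O,\mathbf X)$. Here $\mathbf X$ now denotes their common part, and $\mathbf X''$ is an independent Gaussian matrix. Put $\mathbf g(\mathbf O,\mathbf X)=\mathbb E[\mathbf F(\mathbf Y\mathbf Y^{\mathrm T}/T)\mid\mathbf O,\mathbf X]$. The left side of (19) is $\mathbb E\,\mathrm{Tr}\,\mathbf g^2\le\mathbb E\|\mathbf g\|$.

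The function $\mathbf g$ has the sign invariances and the equivariance required for (14). It remains to verify (11).

Given $(\mathbf O,\mathbf X)$, the matrix $\mathbf Y$ has mean $\sqrt\rho\sqrt{\mathbf C}\mathbf X\sqrt{\mathbf A}$ and covariance $(1-\rho)\mathbf C\otimes\mathbf A$. By (16), its Fisher information for a change of $\mathbf X$ is at most $|\dot{\mathbf X}|^2/(1-\rho)$. For a rotation of the columns of $\mathbf O$ it is at most
$$\frac{K'(N+\|\mathbf X\|^2)}{1-\rho}\sum_{i<j}(\lambda_i-\lambda_j)^2\dot\vartheta_{ij}^2.$$
For orthogonal $\mathbf U$, replacing $\mathbf X$ by $\mathbf X\mathbf U$ has the same effect on the law of $\mathbf Y\mathbf Y^{\mathrm T}$ as replacing $\mathbf A$ by $\mathbf U\mathbf A\mathbf U^{\mathrm T}$. So the derivatives $\partial'_{ab}\mathbf g$ can be computed in a family whose information obeys the same bound, with the $\alpha$'s in place of the $\lambda$'s.

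Apply (15) to each of these three families, and use $\mathbb E\|\mathbf X\|^2\le K'N$. This gives (11) with $L=K'/(1-\rho)$, and (14) yields (19). ∎

#### 3. A Derivation of (20)

Condition on $\mathbf C$, and let $f(\mathbf X)$ be an entry of $\mathbf F(\mathbf c)$. It is invariant under $O(T)$ acting on the columns, so only even degrees $2k$ occur in its Hermite expansion. Its contribution to the left side of (20) is the mean square of its conditional expectation given the $T-\ell$ shared columns.

The $O(T)$-invariant tensors are spanned by the pairing tensors $\delta_\pi$. The coefficient tensor of $f_{2k}$ is therefore a sum $\sum_\pi t_\pi\otimes\delta_\pi$ over pairings of the time indices. Its squared norm is
$$\sum_{\pi,\pi'}(t_\pi\cdot t_{\pi'})\,T^{\mathrm{loops}(\pi,\pi')}.$$
Conditioning restricts the time indices to the shared columns, which replaces $T$ by $T-\ell$ in this expression.

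The matrices $\big(T^{\mathrm{loops}(\pi,\pi')}\big)$ have an orthonormal eigenbasis independent of $T$. Their eigenvalues are
$$\prod_{(i,j)\in\kappa}(T+2j-i-1),$$
where $\kappa$ is a Young diagram with $k$ boxes, and $(i,j)$ is the box in row $i$ and column $j$ [21].

If $\kappa$ has more than $T-\ell$ rows, the eigenvalue for $T-\ell$ vanishes. Otherwise the ratio of the two eigenvalues is a product of factors $1-\ell/(T+2j-i-1)$ lying in $[0,1]$. At least $\min(k,T)$ boxes have $j\le T$, and each of their factors is at most $1-\ell/3T$. With $\rho^2=1-\ell/3T$, conditioning thus multiplies $\mathbb Ef_{2k}^2$ by at most $\rho^{2k}+e^{-\ell/3}$.

The contribution of $f$ to the left side of (19) is $\sum_k\rho^{2k}\mathbb Ef_{2k}^2$. Summing over the entries, the left side of (20) exceeds that of (19) by at most $e^{-\ell/3}$. Since $1-\rho\ge\ell/6T$, the bound (20) follows. ∎

### D. The Number of Local Optima

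#### 1. Exponentially Many Nearly Optimal Portfolios

The next statement concerns a typical matrix, and not only the mean number of optima.

**Theorem 3.** *Let $\mathbf m$ have Haar eigenvectors and a non-degenerate spectrum in $[1/K,K]$. For every $\varepsilon>0$ there is $c=c(K,\varepsilon)>0$ such that, with probability at least $1-e^{-cN}$, problem (1) has at least $e^{cN}$ strict local minima whose risk is at most $1+\varepsilon$ times the least risk.*

*The same conclusion holds for $\mathbf m=\mathbf c$, with probability tending to one, if $\mathbf C$ is given by (4), the spectra of $\mathbf C$ and $\mathbf A$ lie in $[1/K,K]$, and $(1+1/K)N\le T\le KN$.*

The proof compares $\mathbf P=\mathbf m^{-1}$ with a slightly rotated copy. Take an independent $N\times N$ standard Gaussian matrix $\mathbf G$, and put
$$\boldsymbol\Omega=\frac{\mathbf G-\mathbf G^{\mathrm T}}{\sqrt{2N}},\qquad\mathbf P'=e^{\theta\boldsymbol\Omega}\mathbf Pe^{-\theta\boldsymbol\Omega}.$$
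Primes on $H$ and $H_*$ refer to $\mathbf P'$, which has the same law as $\mathbf P$. The norm $\|\boldsymbol\Omega\|$ has bounded moments, and it is at most $3$ with probability tending to one. Moreover,
$$\mathbf P'=\mathbf P+\theta[\boldsymbol\Omega,\mathbf P]+\frac{\theta^2}2[\boldsymbol\Omega,[\boldsymbol\Omega,\mathbf P]]+O(\theta^3\|\boldsymbol\Omega\|^3),\qquad\mathbb E_{\mathbf G}[\boldsymbol\Omega,[\boldsymbol\Omega,\mathbf P]]=-2\Big(\mathbf P-\frac{\mathrm{Tr}\,\mathbf P}{N}\mathbf 1_N\Big).\tag{21}$$
Sudakov's inequality and the concentration inequalities used below can be found in [22].

#### 2. The Absence of Residual Entropy

Put $\mathcal S_\epsilon=\{s:H(s)\ge H_*-\epsilon N\}$.

**Lemma 4.** *Under the first hypothesis of Theorem 3, if $\epsilon_N\to0$, then $N^{-1}\log\#\mathcal S_{\epsilon_N}\to0$ in probability.*

*Proof.* For $u=s/\sqrt N$, put
$$y_u=\mathbf Pu-(u^{\mathrm T}\mathbf Pu)u,\qquad\mathbf b_u=uy_u^{\mathrm T}-y_uu^{\mathrm T}.$$
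Then $u^{\mathrm T}[\boldsymbol\Omega,\mathbf P]u=\sqrt{2/N}\,\mathrm{Tr}\,\mathbf G^{\mathrm T}\mathbf b_u$.

By non-degeneracy, $\mathbf P$ has two spectral subspaces of dimension at least $cN$ whose eigenvalues are separated by $c$. For a fixed $u$, its projection on either subspace is shorter than a small $\delta$ with probability at most $(K'\delta)^{cN}$. Choose $\delta$ so small that a union bound over the $2^N$ vectors applies. With probability tending to one, $|y_u|\ge c$ then holds for all of them.

Suppose that this happens and that $\#\mathcal S_{\epsilon_N}\ge e^{\sigma N}$, for a fixed $\sigma>0$. We have $u=\mathbf b_uy_u/|y_u|^2$. So $|\mathbf b_u-\mathbf b_{u'}|\le\zeta$ implies that $u$ lies within $K'\zeta$ of the range of $\mathbf b_{u'}$, which is a plane. Such unit vectors are covered by $O(1/\zeta)$ balls of radius $O(\zeta)$. Each ball contains at most $\exp(K'N\zeta^2\log(1/\zeta))$ of the $u$'s. For small $\zeta=\zeta(\sigma)$, the set $\mathcal S_{\epsilon_N}$ therefore has at least $e^{\sigma N/2}$ elements whose matrices $\mathbf b_u$ are $\zeta$-separated. Sudakov's inequality gives
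$$\mathbb E_{\mathbf G}\max_{s\in\mathcal S_{\epsilon_N}}u^{\mathrm T}[\boldsymbol\Omega,\mathbf P]u\ge c\zeta\sqrt\sigma.$$

The left side is non-negative for every $\mathbf P$. Let $p_N$ be the probability of the event just considered. Expanding $\mathbf P'$ to first order,
$$0=\frac{\mathbb EH_*'-\mathbb EH_*}N\ge-\epsilon_N+c\zeta\sqrt\sigma\,p_N\theta-K'\theta^2.$$
Letting $N\to\infty$ and then $\theta\to0$ shows that $p_N\to0$. ∎

It follows that $\bar H=\mathbb EH_*$ satisfies
$$\bar H-\mathrm{Tr}\,\mathbf P\ge cN.\tag{22}$$
Indeed, the average of $H$ over all $s$ is $\mathrm{Tr}\,\mathbf P$. If (22) failed along a sequence, Markov's inequality would put half of all the $s$ into $\mathcal S_{\epsilon_N}$, for some $\epsilon_N\to0$ and with probability tending to one. This contradicts Lemma 4.

#### 3. A Derivation of Theorem 3

Let $\mathcal L$ be the set of stable $s$ with $H(s)\ge H_*/(1+\varepsilon)$. By par. I B 2, it suffices to bound $\#\mathcal L$ from below. Fix a small $\theta=\theta(K,\varepsilon)$, and put $\boldsymbol\Delta=\mathbf P'-\mathbf P$.

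Suppose that $\|\boldsymbol\Omega\|\le3$, so that $\|\boldsymbol\Delta\|\le6K\theta$. Let $s$ maximize $H'$, and let $s'$ be obtained from it by (7), with the original $\mathbf P$. Then $H(s')\ge H_*-12K\theta N$. Since $H_*\ge N/K$, we have $s'\in\mathcal L$. If $s$ and $s'$ differ on the set $J$, then
$$H'(s)\le H'(s')-\frac4K\#J+4\sum_{i\in J}|(\boldsymbol\Delta s')_i|+24K\theta\,\#J.$$
For $12K^2\theta\le1$, this gives
$$H_*'\le\max_{s'\in\mathcal L}\Psi(s'),\qquad\Psi(s')=H'(s')+4\sum_i\Big(|(\boldsymbol\Delta s')_i|-\frac1{2K}\Big)_+.\tag{23}$$

Now fix $\mathbf P$ and $s'$, and write $\boldsymbol\Delta s'=\theta[\boldsymbol\Omega,\mathbf P]s'+y$. The coordinates of $[\boldsymbol\Omega,\mathbf P]s'$ are centered Gaussians of bounded variance, and $\mathbb E_{\mathbf G}|y|^2\le K'\theta^4N$. Since $(|a+b|-1/2K)_+\le K'(a^4+b^2)$, the sum in (23) has mean at most $K'\theta^4N$. By (21),
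$$\mathbb E_{\mathbf G}\Psi(s')\le(1-\theta^2)H(s')+\theta^2\mathrm{Tr}\,\mathbf P+K'\theta^3N.$$
As a function of $\mathbf G$, the variable $\Psi(s')$ is Lipschitz with constant $K'\theta\sqrt N$. It therefore exceeds its mean by $\theta^3N$ with probability at most $e^{-2c_1\theta^4N}$, for some $c_1=c_1(K)>0$.

Suppose that $\#\mathcal L\le e^{c_1\theta^4N}$ and $H_*\le\bar H+\theta^3N$. A union bound in (23) shows that, with conditional probability at least $1/2$,
$$H_*'\le\bar H-\theta^2(\bar H-\mathrm{Tr}\,\mathbf P)+K'\theta^3N<\bar H-\theta^3N.$$
The last inequality uses (22) and the smallness of $\theta$.

On the other hand, $H_*$ is a $2KN$-Lipschitz function of the eigenvector matrix, which may be taken Haar on $SO(N)$. Hence
$$\mathbb P\big(|H_*-\bar H|>\theta^3N\big)\le2e^{-c\theta^6N},$$
and the same holds for $H_*'$. Therefore $\mathbb P(\#\mathcal L\le e^{c_1\theta^4N})\le6e^{-c\theta^6N}$, which proves the first statement.

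For the second statement, note that the law of $\mathbf c$ is invariant under rotations. By the standard bounds on the extreme singular values of $\mathbf X$ [22], its spectrum stays in a fixed compact subset of $(0,\infty)$ with probability tending to one. By Wick's formula and Gaussian concentration, the variance of that spectrum is at least
$$\frac NT\Big(\frac{\mathrm{Tr}\,\mathbf C}N\Big)^2\frac{\mathrm{Tr}\,\mathbf A^2}T-o(1)$$
in probability. Condition on the spectrum and apply the first statement with a larger $K$. ∎

## III. Examples

### A. Market and Sector Factors

#### 1. Factors of Arbitrary Strength

Real covariance matrices have large isolated eigenvalues, due to the market and to industrial sectors [1]. These break the sign symmetry, so Theorem 1 does not apply to them. For the particular portfolio $w_*$, Lemma 4 makes up for the missing symmetry.

**Theorem 4.** *Let $\mathbf C$ be given by (4), with a regular non-degenerate spectrum. Divide the assets into sectors with at least $N/K$ members each. Let $\mathbf B$ be any deterministic positive semi-definite matrix whose entries $B_{ij}$ depend only on the sectors of $i$ and $j$. Let the returns have cross-covariance $\mathbf C+\mathbf B$ and any auto-covariance $\mathbf A$, and let $T\le KN$. Then*
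$$\sup_{\hat w}\,\mathbb E\,q\big(w_*(\mathbf C+\mathbf B),\hat w\big)\longrightarrow0,\tag{24}$$
*even if the estimators are given $\mathbf B$.*

There is no bound on $\mathbf B$. In particular, its eigenvalues may be proportional to $N$.

#### 2. A Derivation of (24)

Below, $H$, $w_s$ and $\mathcal S_\epsilon$ refer to $\mathbf m=\mathbf C$.

**Step 1: The optimum is nearly optimal without the factors.** Let $\boldsymbol\Pi$ project onto the vectors that are constant on sectors, and put $w_0=w_*(\mathbf C)$. The matrix $\mathbb E[w_0w_0^{\mathrm T}/|w_0|^2]$ commutes with all signed permutations, so it equals $\mathbf 1_N/N$. Hence $\mathbb E[|\boldsymbol\Pi w_0|^2/|w_0|^2]\le K/N$. Also $|w_0|^2\le K/H_*\le K^2/N$.

It follows that, in probability, $w_0-\boldsymbol\Pi w_0$ has $\ell_1$-norm $1+o(1)$ and risk $(1+o(1))/H_*$. It is annihilated by $\mathbf B$. So $w=w_*(\mathbf C+\mathbf B)$ satisfies
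$$w^{\mathrm T}\mathbf Cw\le w^{\mathrm T}(\mathbf C+\mathbf B)w\le\frac{1+o(1)}{H_*}$$
in probability. Apply (6) with $s=\mathrm{sign}\,w$, and note that $|w|^2\ge1/N$. There is then a sequence $\epsilon_N\to0$ such that the distance from $w/|w|$ to
$$\mathcal W(\mathbf C)=\{w_s/|w_s|:s\in\mathcal S_{\epsilon_N}\}$$
tends to zero in probability.

This set obeys $\mathcal W(\mathbf D\mathbf C\mathbf D^{\mathrm T})=\mathbf D\mathcal W(\mathbf C)$ for all signed permutations. By Lemma 4, an independent standard Gaussian vector $\xi'$ satisfies
$$\mathbb E\max_{u\in\mathcal W}|u\cdot\xi'|\le\mathbb E\sqrt{2\log(2\#\mathcal W)}=o(\sqrt N).\tag{25}$$

**Step 2: Reduction to polynomials.** The returns can be simulated from those in (3) by adding independent Gaussian factors. We may therefore regard $\hat w$ as a randomized estimator in the model (3). Define $\mathbf g(\mathbf O)$ as in par. II B 2, but average only over the unsigned permutations that preserve the sectors. These leave $\mathbf B$ unchanged, so the mean overlap is unaffected. The function $\mathbf g$ is $K^3$-smooth. By Step 1, the mean overlap is at most $[\mathbf g]+o(1)$, where
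$$[\mathbf M]=\mathbb E\max_{u\in\mathcal W}|u^{\mathrm T}\mathbf Mu|\le\big(\mathbb E|\mathbf M|^2\big)^{1/2}.$$

Apply Lemma 3 with $n=\lceil\delta N\rceil$, and discard the Hermite degrees above $d$. This changes $[\mathbf g]$ by at most $K'(\delta^{\gamma-1/2}+d^{-1/2})$. It remains to prove the following claim for fixed $\delta$ and $d$, on which all constants may now depend.

*Let $\mathbf M(\mathbf Z)$ be a matrix polynomial of degree at most $d$ with $\mathbb E|\mathbf M|^2\le1$. Suppose that it is equivariant under sector-preserving permutations of the rows of $\mathbf Z$, and invariant under block-preserving signed permutations of the columns. Then $[\mathbf M]\to0$, uniformly in $\mathbf M$.*

**Step 3: Reduction to connected graphs.** We use induction on $d$, starting from the zero polynomial. Consider the coefficient tensor of degree $d$. By the permutation symmetry, an entry depends only on which of its labels coincide, and on their sectors or blocks. By the sign symmetry, it vanishes unless every column label occurs an even number of times.

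Each such pattern is a bipartite multigraph $\Gamma$ with $d$ edges, one for each entry of $\mathbf Z$. Its vertices are assigned to sectors or blocks. It has two marks on asset vertices, standing for the matrix indices. All its column vertices have even degree, and the number of patterns is bounded.

Let $t_\Gamma$ be the indicator tensor of all labelings of $\Gamma$ that respect the sectors and blocks, scaled to unit norm. Restricting to injective labelings changes it by $O(N^{-1/2})$, and the injective versions have disjoint supports. Up to $O(N^{-1/2})$, the coefficient tensor is therefore a combination of the $t_\Gamma$ with bounded coefficients.

The tensor $t_\Gamma$ factorizes over the connected components of $\Gamma$. So $I_d(t_\Gamma)$ differs from the product of the Wick polynomials of the components by a polynomial of lower degree. This remainder has the same symmetries and a bounded mean square, so the induction applies to it.

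In the product, components without marks give scalars, and the norm of every factor has bounded moments of all orders. It thus suffices to prove two statements.

- If $\Gamma$ is connected and has two marks, the operator norm of its Wick polynomial tends to zero in probability.
- If $\Gamma$ is connected and has one mark, its Wick polynomial is a vector $y(\mathbf Z)$ with $\mathbb E\max_{u\in\mathcal W}|u\cdot y|\to0$.

**Step 4: Two marks.** A flattening assigns the first mark to the rows, the second to the columns, and each edge to one of the two sides. Along a path between the marks, some vertex touches both sides. The flattening is block diagonal in the label of this vertex. There are at least $n$ diagonal blocks, all of equal Euclidean norm, so its operator norm is at most $n^{-1/2}$. Lemma 1 bounds the mean of the sum of the fourth powers of the singular values of the Wick polynomial by $K'/N$. This proves the first statement.

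The argument is unchanged if the labelings are required to be injective, or if further Gaussian indices are attached to single vertices.

**Step 5: One mark.** We may use injective labelings. Let $\xi$ be an independent standard Gaussian vector in $\mathbb R^N$, and put $\mathbf D=\mathrm{diag}(\mathrm{sign}\,\xi)$. The matrix $\mathbf D\mathbf Z$ has the law of $\mathbf Z$, and $\mathcal W$ is equivariant. Hence
$$\mathbb E\max_{u\in\mathcal W}|u\cdot y(\mathbf Z)|=\mathbb E\max_{u\in\mathcal W}|u\cdot\mathbf Dy(\mathbf D\mathbf Z)|.\tag{26}$$

Let $V$ be the set of asset vertices of odd degree, where the mark adds one to the degree. The number of edges is even, because the column vertices have even degrees. So $\#V$ is odd, and $V$ is not empty.

Define $y(\mathbf Z,\xi)$ by multiplying the term of each labeling $\phi$ by $\prod_{a\in V}\xi_{\phi(a)}$. This polynomial is multilinear in $\xi$, has mean zero given $\mathbf Z$, and satisfies
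$$\mathbb E[y(\mathbf Z,\xi)\mid\mathbf Z,\mathbf D]=(2/\pi)^{\#V/2}\,\mathbf Dy(\mathbf D\mathbf Z).$$

The Maurey–Pisier inequality [23] states that, for any seminorm $p$, any polynomial map $f$ and independent standard Gaussian vectors $\xi,\xi'$,
$$\mathbb E\,p\big(f(\xi)-\mathbb Ef\big)\le\frac\pi2\,\mathbb E\,p\big(\nabla f(\xi)\,\xi'\big).$$
Apply Jensen's inequality, and then this one conditionally on $\mathbf Z$. With $\mathbf J=\nabla_\xi y(\mathbf Z,\xi)$, the quantity (26) is at most
$$K'\,\mathbb E\max_{u\in\mathcal W}|u\cdot\mathbf J\xi'|.$$

The matrix $\mathbf J$ is a sum, over $a\in V$, of Wick polynomials in $(\mathbf Z,\xi)$. Each belongs to the same connected graph, with a second mark at $a$. Step 4 therefore gives $\mathbb E\,\mathrm{Tr}(\mathbf J\mathbf J^{\mathrm T})^2\le K'/N$.

Split the singular value decomposition of $\mathbf J$ at the level $h/\sqrt N$. The part with large singular values has mean squared Euclidean norm at most $K'/h^2$, so it contributes at most $K'/h$. The other part maps $\xi'$ to a conditionally Gaussian vector with covariance at most $(h^2/N)\mathbf 1_N$. By convexity and (25), it contributes $h\cdot o(1)$. Letting $N\to\infty$ and then $h\to\infty$ proves the second statement, and with it (24). ∎

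### B. Exponentially Decaying Auto-Covariances and Exponential Weights

Theorems 1(a) and 4 hold for every $\mathbf A$. We check that the two examples of [1] also have the regular spectra needed for Theorem 2(a), and hence the bounded spectra needed for Theorem 3.

Let $A_{ab}=x^{|a-b|}$ with a fixed $x\in(0,1)$. The spectrum lies between $(1-x)/(1+x)$ and its reciprocal. The inverse of $\mathbf A$ differs in only two entries from the tridiagonal Toeplitz matrix with eigenvalues
$$\frac{1+x^2-2x\cos\frac{\pi k}{T+1}}{1-x^2},\qquad k=1,\dots,T.$$
Interlacing then gives (5) with $\gamma=1$.

The exponentially weighted estimator for independent observations has the form (3), with $\mathbf A$ replaced by the diagonal matrix of weights
$$T\,\frac{1-\alpha}{1-\alpha^T}\,\alpha^{a-1},\qquad a=1,\dots,T.$$
In the scaling of [1], $T(1-\alpha)$ is fixed. The weights are then bounded above and below, and consecutive weights differ by $O(1/T)$. Again (5) holds with $\gamma=1$.

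In both cases, take $\mathbf C$ as in (4) with a regular spectrum, and $(1+1/K)N\le T\le KN$. The in-sample problem then has exponentially many nearly optimal local minima with probability tending to one, and its global minimum obeys (19).

## IV. Conclusions

For Gaussian returns whose cross-covariance has random eigenvectors and a regular spectrum, the margin constraint changes the effect of measurement noise qualitatively. Under a linear budget constraint, the weights are recovered once $T\gg N$. Under (1), every estimator stays asymptotically orthogonal to the optimum as long as $T\ll N\log N$. The cause is the symmetry between long and short positions, so the conclusion holds for every other objective that shares this symmetry and treats the assets alike.

Several questions remain open.

- The order $N\log N$ is sharp for the class of symmetric rules. We have not shown that it is sharp for $w_*$, which may need many more observations.
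- We have not treated a prescribed expected return, which is part of the formulation in [6].
- The rolling-window bound is proved only for independent observations.
- Theorem 4 requires loadings that are constant on large sectors, and it gives no rate.
- Theorem 3 does not identify the exponential growth rate of the number of optima.
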